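\documentclass[12pt]{article}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{mathtools,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[authoryear]{natbib}
\setlist[enumerate]{label=\textup{(\roman*)}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\NK}{\mathrm{NK}}
\DeclareMathOperator{\Ga}{Ga}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Corr}{Corr}
\DeclareMathOperator{\spn}{span}

\title{Log-linear Multivariate Nakagami-$m$ Distributions: Classification, Sharp Bounds, and a Closed-form Extension}
\author{Claude}
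\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $k$-variate Mathai-type Nakagami-$m$ distribution of Kim and Kim has $k+1$ parameters, ordered components, and correlations fixed by its marginals. We study how far it can be improved among log-linear families. These are the exponential families with Nakagami marginals, a connected open support and a real-analytic statistic, in which each $m_i$ and $m_i/\Omega_i$ is affine in the canonical parameter. Every such family that attains an open set of Mathai-type marginals is generated by a multi-affine polynomial with nonnegative coefficients, and only the Mathai-type family among them is ordered. Under a weaker freedom condition on the marginals, the dependence has no parameter of its own, more than $k+1$ parameters force a split into independent groups, and the power correlation is at most $\sqrt{m_i/m_j}$ when $m_i\le m_j$. Equality for all pairs characterizes the Mathai-type law up to scaling and relabeling. Outside the log-linear class, we give a $(3k-1)$-parameter density on the whole positive orthant that is elementary up to its normalizing constant. It admits arbitrary Nakagami marginals, any adjacent power correlations strictly between zero and this bound, and closed-form moment estimators.
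\end{abstract}

\noindent\textit{Keywords:} Multivariate Nakagami-$m$ distribution, Gamma marginals, Exponential family, Multi-affine polynomial, Characterization

\section{Introduction}

The analysis of a diversity receiver calls for a joint law of $k$ envelopes $Y_1,\dots,Y_k$, each following the distribution $\NK(m_i,\Omega_i)$ of \citet{nakagami}. Equivalently, it calls for a joint law of the powers $Z_i=Y_i^2$ with gamma marginals. Many such laws are available. \citet{karagiannidis} treated exponential correlation with a common fading parameter, \citet{reig} allowed two different fading parameters, and \citet{schmeiser} constructed gamma pairs with any feasible correlation. Their likelihoods, however, involve series, integrals or special functions of the data.

\citet{kim} avoided this difficulty by taking square roots of the gamma partial sums of \citet{mathai}. Their distribution, abbreviated MNK, has a log-likelihood that is linear in the marginal parameters $m_i$ and $m_i/\Omega_i$, apart from the normalizing constant. It therefore has a sufficient statistic of fixed dimension and a simple score, from which they built efficient one-step estimators. The model also has three restrictions: the envelopes are ordered, the ratios $m_i/\Omega_i$ are equal, and the marginals determine the correlations. This paper asks which of these restrictions belong to the partial-sum construction and which are forced by the linear form of the log-likelihood.

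Our first contribution is a classification. We consider exponential families with Nakagami marginals in which $m_i$ and $m_i/\Omega_i$ are affine in the canonical parameter. The support is assumed open and connected, and the statistic real-analytic. We call these families log-linear. Every log-linear family that attains an open set of MNK marginals is shown to arise from a multi-affine polynomial with nonnegative coefficients. Hence the ordering can be removed, whereas the MNK model is the only possibility if the ordering is kept.

Our second contribution shows that the other two restrictions reflect general limits. Assume only that the two parameters of any one branch can be varied freely together with one parameter of each other branch. A log-linear family then has no separate dependence parameter. It has exactly $k+1$ parameters unless it splits into independent groups. Its power correlations are bounded in absolute value by $\sqrt{m_i/m_j}$ for $m_i\le m_j$, and the MNK law is, up to scaling and relabeling, the only one whose correlations all equal this upper bound. Our third contribution is an explicit density that removes all three restrictions by leaving the log-linear class.

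The closest earlier work concerns independence properties of the gamma law, beginning with \citet{lukacs}. \citet{hamza} found such a property for the Kummer and gamma laws, and \citet{piliszek} extended it to trees, in parallel with \citet{massam}. The tree-Kummer distributions correspond to particular polynomials in our classification, and the gamma pair used in Section~\ref{sec:ext} is implicit in these two papers on Kummer laws. The latent vectors in the classification have gamma conditionals in the sense of \citet{arnold}. \citet{gyotoku} related independence-preserving maps of the plane to abelian relations of $4$-webs, whose rank is at most three. For $k=2$, our parameter count is essentially an instance of that rank bound. The characterizations in this literature start from a map that produces independent coordinates. Here no such map is given, and the structure is deduced from the one-dimensional marginals of the family. A different classification by marginals, for natural exponential families in which the gamma shapes stay fixed, is due to \citet{barlev}. We know of no earlier version of our classification, of the correlation bound, or of the parameter bound for $k\ge3$.

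Section~\ref{sec:model} defines log-linear families and states the classification. Section~\ref{sec:bounds} gives the two sharp bounds. Section~\ref{sec:ext} presents the extension and its moment estimators, and Section~\ref{sec:conc} concludes. The auxiliary lemmas and all proofs are collected in the appendices.

\section{Model formulation and classification}\label{sec:model}

Throughout, $k\ge2$ and $\Ga(m,\lambda)$ denotes the gamma law with shape $m$ and \emph{rate} $\lambda$. Thus $Y_i\sim\NK(m_i,\Omega_i)$ means $Z_i\sim\Ga(m_i,\lambda_i)$ with $\lambda_i=m_i/\Omega_i$. The customary constraint $m_i\ge1/2$ plays no role, so any $m_i>0$ is allowed.

\subsection{Log-linear Nakagami families}

Under the MNK law, the powers have the density
\begin{equation}\label{eq:mnk}
\lambda^{m_k}e^{-\lambda z_k}\prod_{i=1}^k\frac{(z_i-z_{i-1})^{m_i-m_{i-1}-1}}{\Gamma(m_i-m_{i-1})},\qquad 0=z_0<z_1<\dots<z_k,
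\end{equation}
where $0=m_0<m_1<\dots<m_k$. Here $Z_i\sim\Ga(m_i,\lambda)$, and $\Corr(Z_i,Z_j)=\sqrt{m_i/m_j}$ for $i<j$. The following definition keeps the way in which the parameters enter \eqref{eq:mnk}, and leaves the support, the statistic and the number of parameters open.

\begin{definition}
A \emph{log-linear Nakagami family} with $d$ parameters is a family of densities
\[
f_\theta(z)=h(z)\exp\{\theta^\top T(z)-\kappa(\theta)\},\qquad z\in D,\quad\theta\in\Theta,
\]
for the power vector $Z$, with the following properties.
\begin{enumerate}
\item The set $D\subset(0,\infty)^k$ is open and connected, $\Theta\subset\R^d$ is open and nonempty, and $h$ is positive and measurable.
\item The map $T:D\to\R^d$ is real-analytic, and $u^\top T$ is nonconstant for $u\ne0$.
\item Under $f_\theta$, $Z_i\sim\Ga(m_i(\theta),\lambda_i(\theta))$, where $m_i$ and $\lambda_i$ are affine functions of $\theta$.
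\end{enumerate}
\end{definition}

The definition permits coordinates of $\theta$ that change only the dependence. Let $v_i,w_i\in\R^d$ be the gradients of $m_i$ and $\lambda_i$. The freedom condition used below is the following.

\medskip
\noindent\textbf{Condition F.} For each $j$, one can choose one of the vectors $v_i,w_i$ for every $i\ne j$ so that the chosen vectors, together with $v_j$ and $w_j$, are linearly independent.
\medskip

Condition F holds when the shapes and a common rate vary freely, as in \eqref{eq:mnk}. It also holds when a common shape and $\Omega_1,\dots,\Omega_k$ vary freely, and when all $2k$ marginal parameters vary freely.

\subsection{The polynomial construction}

For $A\subset\{1,\dots,k\}$, let $\one_A$ be its indicator vector and put $x^A=\prod_{i\in A}x_i$. Let $\cA$ be a collection of nonempty sets whose indicator vectors span $\R^k$. Given coefficients $c_A>0$, define
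\begin{equation}\label{eq:Phi}
\Phi(x)=\sum_{A\in\cA}c_Ax^A,\qquad K=\Bigl\{\sum_{A\in\cA}t_A\one_A:\ t_A>0\Bigr\}.
\end{equation}
Join two indices when some $A\in\cA$ contains both, and call the connected components \emph{blocks}. Then $\Phi=\sum_B\Phi_B$, where $\Phi_B$ involves only the variables in block $B$. For $m\in K$ and rates $\lambda_B>0$, let
\begin{equation}\label{eq:poly}
f_X(x)\propto\prod_{i=1}^kx_i^{m_i-1}\exp\Bigl\{-\sum_B\lambda_B\Phi_B(x)\Bigr\}\ \text{ on }(0,\infty)^k,\qquad Z_i=X_i\,\partial_i\Phi(X).
\end{equation}

\begin{theorem}\label{thm:poly}
For fixed $\Phi$ with $q$ blocks, the laws of $Z$ in \eqref{eq:poly} form a log-linear Nakagami family on $D=K$ with $k+q$ parameters. Its marginals are $Z_i\sim\Ga(m_i,\lambda_B)$ for $i\in B$.
\end{theorem}

The MNK model corresponds to
\[
\Phi=x_k+x_{k-1}x_k+\dots+x_1x_2\cdots x_k.
\]
If $\cA$ contains all singletons, then $K=(0,\infty)^k$, so neither the envelopes nor the shapes need be ordered.

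\subsection{Completeness of the construction}

The next theorem shows that there are no other examples with the marginal freedom of the MNK model. The results of this section are proved in Appendix~\ref{app:class}.

\begin{theorem}\label{thm:class}
Suppose that the marginal parameters $(m_1,\dots,m_k,\lambda_1,\dots,\lambda_k)$ attained by a log-linear Nakagami family include a nonempty relatively open subset of $\{\lambda_1=\dots=\lambda_k\}$. Then there is a single polynomial $\Phi$ of the form \eqref{eq:Phi} such that every member of the family is given by \eqref{eq:poly}.
\end{theorem}

\begin{corollary}\label{cor:order}
If, in addition, $Z_1\le\dots\le Z_k$ almost surely, then every member of the family has the MNK density \eqref{eq:mnk}.
\end{corollary}

For $k=2$, the collection $\cA$ contains at least two of $\{1\}$, $\{2\}$ and $\{1,2\}$. After rescaling $x$, the complete list consists of independence, the MNK model in either order, and $\Phi=x_1+x_2+x_1x_2/\tau$ with $\tau>0$.

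\section{Sharp bounds}\label{sec:bounds}

This section assumes only Condition F, which is weaker than the hypothesis of Theorem~\ref{thm:class}. The proofs are given in Appendix~\ref{app:bounds}.

\subsection{Number of parameters}

\begin{theorem}\label{thm:dim}
Let a log-linear Nakagami family with $d$ parameters satisfy Condition F.
\begin{enumerate}
\item The marginal parameters determine $\theta$.
\item The indices $1,\dots,k$ can be partitioned into at least $d-k$ nonempty groups such that the corresponding subvectors of $Z$ are mutually independent under every $\theta$.
\end{enumerate}
\end{theorem}

Condition F implies $d\ge k+1$, so a family that does not split has exactly as many parameters as the MNK model. If all $2k$ marginal parameters vary freely, the envelopes must be independent. The bound is attained for every $d$ from $k+1$ to $2k$ by placing $d-k$ independent MNK vectors side by side.

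\subsection{Strength of correlation}

\begin{theorem}\label{thm:corr}
Let $Z$ follow a member of a log-linear Nakagami family satisfying Condition F, labeled so that $m_1\le\dots\le m_k$. Then
\[
|\Corr(Z_j,Z_l)|\le\sqrt{m_j/m_l}\qquad\text{for all }j<l.
\]
Moreover, $\Corr(Z_j,Z_l)=\sqrt{m_j/m_l}$ for all $j<l$ if and only if the shapes are distinct and $(\lambda_1Z_1,\dots,\lambda_kZ_k)$ has the density \eqref{eq:mnk} with $\lambda=1$.
\end{theorem}

\subsection{Role of the assumptions}

The two bounds cover families that are not of the form \eqref{eq:poly}. For example, let $G\sim\Ga(a+b,\lambda)$, $G'\sim\Ga(a+b,\lambda')$ and $V\sim\mathrm{Beta}(a,b)$ be independent. The laws of $(GV,\,G'(1-V),\,G)$ form a log-linear family with $k=3$ and $d=4$ that satisfies Condition F. Its first two components are negatively correlated.

Condition F cannot be omitted from Theorem~\ref{thm:dim}. Fix gamma densities $g_1,g_2$ with distribution functions $F_1,F_2$. Following \citet{johnson}, consider the densities proportional to
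\[
g_1(z_1)g_2(z_2)\exp\Bigl\{\sum_{r=1}^d\theta_r\cos\bigl(2\pi r\{F_1(z_1)-F_2(z_2)\}\bigr)\Bigr\}.
\]
By periodicity, their marginals are $g_1$ and $g_2$ for every $\theta$. They form a log-linear family with $d$ arbitrary.

\section{A closed-form extension}\label{sec:ext}

By Theorem~\ref{thm:dim}, a dependent model with free marginals cannot be log-linear. Its density can nevertheless be elementary in the data. We construct such a model from $\Phi=x_1+x_2+x_1x_2/\tau$. The underlying pair of gamma variables comes from the property of \citet{hamza}, and the change of variables and its inverse appear in \citet{piliszek}.

\subsection{Density and correlation structure}

For $s,t,\tau>0$, put
\[
Q=\sqrt{(s-t)^2+2\tau(s+t)+\tau^2},\qquad x_1=\frac{Q-\tau+s-t}{2},\qquad x_2=\frac{Q-\tau-s+t}{2}.
\]
For $a,b>0$, define
\begin{equation}\label{eq:pair}
g_{a,b,\tau}(s,t)=\frac{\tau^{1-a}}{\Gamma(a)\Gamma(b)\,U(a,a-b+1,\tau)}\cdot\frac{x_1^{a-1}x_2^{b-1}}{Q}\,e^{-(s+t+Q-\tau)/2}.
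\end{equation}
Here $U(a,c,\tau)=\Gamma(a)^{-1}\int_0^\infty e^{-\tau u}u^{a-1}(1+u)^{c-a-1}\,du$ is Tricomi's function, which enters only the normalizing constant. Let $g_a$ be the $\Ga(a,1)$ density. With $s_i=m_iy_i^2/\Omega_i$, the proposed density is
\begin{equation}\label{eq:chain}
f_Y(y)=\prod_{i=1}^k\frac{2m_iy_i}{\Omega_i}\cdot\frac{\prod_{i=1}^{k-1}g_{m_i,m_{i+1},\tau_i}(s_i,s_{i+1})}{\prod_{i=2}^{k-1}g_{m_i}(s_i)},\qquad y\in(0,\infty)^k.
\end{equation}

\begin{theorem}\label{thm:ext}
Let all $m_i$, $\Omega_i$ and $\tau_i$ be positive.
\begin{enumerate}
\item Equation~\eqref{eq:chain} defines a strictly positive density with $Y_i\sim\NK(m_i,\Omega_i)$.
\item For $i<j$, $\Corr(Y_i^2,Y_j^2)=\rho_i\cdots\rho_{j-1}$, where
\[
\rho_i=\sqrt{m_im_{i+1}}\ \frac{U(m_i+1,\,m_i-m_{i+1}+1,\,\tau_i)}{U(m_i,\,m_i-m_{i+1}+1,\,\tau_i)}.
\]
The map $\tau_i\mapsto\rho_i$ is a decreasing bijection from $(0,\infty)$ onto the open interval from $0$ to $\sqrt{\min(m_i,m_{i+1})/\max(m_i,m_{i+1})}$.
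\item If $m_1<\dots<m_k$ and the ratios $m_i/\Omega_i$ are equal, then $Y$ converges in distribution to the MNK law as all $\tau_i\to0$.
\end{enumerate}
\end{theorem}

\subsection{Method-of-moments estimator}

The marginal parameters are $\Omega_i=\E Y_i^2$ and $m_i=\Omega_i^2/\Var(Y_i^2)$. The dependence parameters can also be recovered without evaluating $U$. Both theorems of this section are proved in Appendix~\ref{app:ext}.

\begin{theorem}\label{thm:mme}
Under \eqref{eq:chain}, put $S_i=m_iY_i^2/\Omega_i$ and $H_i=S_i^2-2(m_i+1)S_i+m_i(m_i+1)$. Then
\[
\tau_i=\frac{m_im_{i+1}+\frac12\E[H_iS_{i+1}^2]}{\Cov(S_i,S_{i+1})}-(m_i+m_{i+1}+1).
\]
Hence all $3k-1$ parameters are rational functions of the moments of $Z$ of order at most four. For an i.i.d.\ sample of size $n$, substituting sample moments gives a $\sqrt n$-consistent and asymptotically normal estimator.
\end{theorem}

\section{Conclusion}\label{sec:conc}

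Among log-linear families satisfying Condition F, the MNK model has the largest correlations and, unless the branches split into independent groups, the largest number of parameters. Its ordering constraint can be removed within the class, and the alternatives with the same marginal freedom are exactly the polynomial models. Free marginals and adjustable correlations require leaving the class, which the density \eqref{eq:chain} does while remaining elementary in the data.

The classification and the bounds use the affine dependence of the marginal parameters on $\theta$. They do not cover exponential families with nonlinear marginal rates, such as the gamma families of \citet{barlev}. We do not know whether the bound of $k+1$ parameters has an analogue there. We also make no efficiency claim for the estimator in Theorem~\ref{thm:mme}.

\appendix

\section{Auxiliary lemmas}\label{app:lem}

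In this appendix the family is log-linear and satisfies Condition F. Fix any $\theta_0\in\Theta$ and let $Z\sim f_{\theta_0}$. Since $h>0$, its null sets in $D$ are the Lebesgue null sets. Define
\begin{gather*}
\gamma_i(x)=v_i\log x-w_ix,\qquad p_i(x)=x\gamma_i'(x)=v_i-xw_i,\\
N_i(z)=T(z)-\gamma_i(z_i),\qquad \cL(z)=\spn\{p_1(z_1),\dots,p_k(z_k)\}.
\end{gather*}
We write $J_F$ for the Jacobian matrix of a map $F$, and $\eta F=J_F\eta$ for its derivative along a vector field $\eta$. We repeatedly use the fact that a nonzero analytic function on a connected open set vanishes only on a null set.

\begin{lemma}[Independent residuals]\label{lem:ind}
For each $i$, $Z_i$ is independent of $N_i(Z)$.
\end{lemma}

\begin{proof}
Let $f_{\theta,i}$ be the marginal density of $Z_i$. For small $u\in\R^d$ and almost every $x$,
\[
\E\bigl[e^{u^\top T(Z)}\mid Z_i=x\bigr]=e^{\kappa(\theta_0+u)-\kappa(\theta_0)}\frac{f_{\theta_0+u,i}(x)}{f_{\theta_0,i}(x)}=C(u)\,e^{u^\top\gamma_i(x)},
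\]
where $C(u)$ does not depend on $x$. Outside one null set of $x$, this holds for all rational $u$ in a ball. The conditional moment generating function of $N_i(Z)$ is therefore finite near the origin and does not depend on $x$.
\end{proof}

\begin{lemma}[Tangent spaces]\label{lem:tan}
The open set $D_1=\{z\in D:\dim\cL(z)=k\}$ is connected. It contains an open set $D_0$, of full measure in $D$, on which the following statements hold.
\begin{enumerate}
\item No $w_j$ belongs to $\cL(z)$.
\item The matrix $J_T(z)$ is injective and has range $\cL(z)$.
\item The analytic vector fields $\eta_i$ defined by $\eta_iT=p_i(z_i)$ satisfy $\eta_iz_i=z_i$ and $\eta_iN_i=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $j$ and consider the matrix with columns $v_j$, $w_j$ and $p_i(z_i)$, $i\ne j$. Each minor of order $k+1$ is a multi-affine polynomial. Its coefficients are, up to sign, the minors obtained by choosing $v_i$ or $w_i$ in each column $i\neq j$. By Condition F, some minor $\Delta_j$ is a nonzero polynomial. Where $\Delta_j\ne0$, the vectors $p_1(z_1),\dots,p_k(z_k),w_j$ are independent, which gives (i).

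Since $\Delta_j$ does not involve $z_j$, the polynomials $\Delta_1,\dots,\Delta_k$ have no common nonconstant factor. Their common zero set thus has dimension at most $k-2$ and does not disconnect $D$. It contains $D\setminus D_1$, so $D_1$ is connected.

Now fix $i$, and let $r$ be the largest rank of $J_{N_i}$ on $D$. We claim that the columns $\partial_jN_i$, $j\ne i$, already have rank $r$ somewhere. Suppose not. Choose a coordinate projection $\pi:\R^d\to\R^r$ such that $\pi N_i$ has rank $r$ at one point, and hence almost everywhere. Then $\pi N_i(Z)$ has a density on $\R^r$. On each slice $D\cap\{z_i=x\}$, however, $\pi N_i$ has rank less than $r$, so the image of the slice is null by Sard's theorem. The conditional law of $\pi N_i(Z)$ given $Z_i=x$ is then singular, contrary to Lemma~\ref{lem:ind}.

By analyticity, these columns have rank $r$ on an open set of full measure. There $J_{N_i}$ has a null vector $\eta$ whose $i$th coordinate is $z_i$, and $J_T\eta=z_i\gamma_i'(z_i)=p_i(z_i)$. Let $D_0$ be the intersection of these sets over $i$ with $\{\Delta_1\cdots\Delta_k\ne0\}$. On $D_0$, the range of the $d\times k$ matrix $J_T$ contains the $k$-dimensional space $\cL(z)$. This proves (ii), and injectivity gives $\eta=\eta_i$, which proves (iii).
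\end{proof}

From now on, put $a_{lj}=\eta_lz_j$.

\begin{lemma}[Fractional linear dependence]\label{lem:mob}
Let $l\ne j$. There is a random function
\[
\mu(x)=\frac{b_0+b_1x}{c_0+c_1x},\qquad b_0,b_1,c_0,c_1\ge0,
\]
determined by $N_l(Z)$, such that $Z_j=\mu(Z_l)$ and $a_{lj}(Z)=Z_l\mu'(Z_l)$ almost surely. Moreover, $|a_{lj}(z)|\le z_j$ on $D_0$.
\end{lemma}

\begin{proof}
On $D_0$, the matrix $J_{N_l}$ differs from $J_T$ by a matrix with range $\R p_l(z_l)$, and it annihilates $\eta_l$. Its range $\cE(z)$ therefore has dimension $k-1$, and
\begin{equation}\label{eq:split}
\cL(z)=\cE(z)\oplus\R p_l(z_l).
\end{equation}

\emph{Step 1: $\cE(Z)$ is almost surely a function of $N_l(Z)$.} By the constant rank theorem, $D_0$ is covered by countably many open sets on which $N_l$ is a submersion onto an embedded $(k-1)$-manifold $M_n\subset\R^d$. We may take $M_n$ inside the zero set of a smooth submersion $\Psi_n$ from an open subset of $\R^d$ to $\R^{d-k+1}$. The derivative of the smooth map $\Psi_n\circ N_l$ vanishes at almost every point of its zero set. Hence, for almost every $z\in D_0$ with $N_l(z)\in M_n$, the space $\cE(z)$ is the tangent space of $M_n$ at $N_l(z)$. Taking the least such $n$ proves the claim.

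\emph{Step 2: solving for $z_j$.} Fix a subspace $\cE$ of dimension $k-1$. Call $x>0$ \emph{admissible} for $\cE$ if $\cE+\R p_l(x)$ has dimension $k$, does not contain $w_j$, and contains $p_j(y)$ for some $y>0$. Such a $y$ is unique.

Let $x_0$ be admissible. Choose $u_1$ orthogonal to $\cE+\R p_l(x_0)$ with $u_1^\top w_j\ne0$, and $u_2$ orthogonal to $\cE$ with $u_2^\top p_l(x_0)\ne0$. The vector
\[
u(x)=\{u_2^\top p_l(x)\}u_1-\{u_1^\top p_l(x)\}u_2
\]
is affine in $x$, is orthogonal to $\cE+\R p_l(x)$, and satisfies $u(x_0)^\top w_j\ne0$. For admissible $x$, we have $u(x)^\top p_j(y)=0$. With at most one exceptional $x$, it follows that
\[
y=\mu_{\cE}(x):=\frac{u(x)^\top v_j}{u(x)^\top w_j}.
\]

\emph{Step 3: positivity.} By \eqref{eq:split} and Lemma~\ref{lem:tan}, $z_l$ is admissible for $\cE(z)$, with $y=z_j$, at every $z\in D_0$. By Step 1 and Lemma~\ref{lem:ind}, $\cE(Z)$ is independent of $Z_l$, whose density is positive on $(0,\infty)$. Thus, almost surely, Lebesgue-almost every $x>0$ is admissible for $\cE(Z)$. The function $\mu=\mu_{\cE(Z)}$ is then determined by $\cE(Z)$, is positive almost everywhere, and satisfies $Z_j=\mu(Z_l)$ almost surely. A nonconstant fractional linear function changes sign at its zero and at its pole. Neither can lie in $(0,\infty)$, so $\mu$ can be written with nonnegative coefficients.

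Along an integral curve of $\eta_l$, the map $N_l$ is constant, and so $\cE(z)$ is locally constant. Differentiating $z_j=\mu(z_l)$ along the curve gives $a_{lj}=z_l\mu'(z_l)$. Finally,
\begin{equation}\label{eq:elast}
\frac{x\mu'(x)}{\mu(x)}=\frac{b_1x}{b_0+b_1x}-\frac{c_1x}{c_0+c_1x}\in[-1,1].
\end{equation}
Hence $|a_{lj}|\le z_j$ almost everywhere, and by continuity on all of $D_0$.
\end{proof}

\begin{lemma}[Invariant functions]\label{lem:inv}
The fields $\eta_1,\dots,\eta_k$ extend analytically to $D_1$ and are linearly independent at each of its points. A random variable that is almost surely a function of $N_i(Z)$ for every $i$ is almost surely constant.
\end{lemma}

\begin{proof}
Let $P(z)$ have columns $p_i(z_i)$, and put $M=(P^\top P)^{-1}P^\top J_T$. This matrix is analytic on $D_1$. On the dense subset $D_0$, its inverse has columns $\eta_i$, whose entries are at most $\max_jz_j$ in absolute value by Lemmas~\ref{lem:tan} and~\ref{lem:mob}. Hence $\det M$ cannot vanish on $D_1$. The columns of $M^{-1}$ give the extension, and $\eta_iN_i=0$ persists by continuity.

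Let $\phi(Z)$ be a variable as in the statement. Composing with the arctangent, we may assume that $\phi$ is bounded. In local coordinates in which $\eta_i$ is the first coordinate field, $\phi$ agrees almost everywhere with a function of the remaining coordinates. Thus $\eta_i\phi=0$ in the sense of distributions. Since the $\eta_i$ form a smooth frame, the distributional gradient of $\phi$ vanishes on the connected set $D_1$.
\end{proof}

\section{Proofs of the classification results}\label{app:class}

\subsection{Proof of Theorem~\ref{thm:poly}}

We use the standard convexity argument for the moment map; see \citet[Section 4.2]{fulton}. Put $x_i=e^{s_i}$ and $F(s)=\Phi(x)$. Then
\begin{equation}\label{eq:moment}
z=\nabla F(s)=\sum_{A\in\cA}c_Ax^A\one_A,\qquad\nabla^2F(s)=\sum_{A\in\cA}c_Ax^A\one_A\one_A^\top.
\end{equation}
The Hessian is positive definite because the $\one_A$ span $\R^k$. Hence $\nabla F$ is an analytic diffeomorphism onto an open subset of $K$.

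Let $m=\sum_At_A\one_A\in K$, and write $\lambda_A$ for the rate of the block containing $A$. There are constants $\varepsilon>0$ and $C$ such that
\[
\sum_B\lambda_B\Phi_B(x)-m^\top s=\sum_{A}\bigl(\lambda_Ac_Ae^{\one_A^\top s}-t_A\one_A^\top s\bigr)\ge\varepsilon\sum_A|\one_A^\top s|-C.
\]
The last sum is a norm of $s$, so $f_X$ can be normalized. With all rates equal to one, the left side attains its minimum at a point where $\nabla F=m$. Thus $\nabla F$ maps onto $K$.

Writing $x=x(z)$, the density of $Z$ on $K$ is proportional to
\[
\{\det\nabla^2F\}^{-1}\exp\Bigl\{\sum_im_i\log x_i-\sum_B\lambda_B\Phi_B(x)\Bigr\}.
\]
The functions $1$, $\log x_i$ and $\Phi_B(x)$ are analytic and linearly independent. Finally, $\partial_i\Phi$ is positive and does not involve $x_i$. Given the other coordinates, $X_i$ therefore has the law $\Ga(m_i,\lambda_B\partial_i\Phi)$ for $i\in B$, and so $Z_i\sim\Ga(m_i,\lambda_B)$. \qed

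\subsection{Proof of Theorem~\ref{thm:class}}

The range of the linear part of $\theta\mapsto(m,\lambda)$ contains the subspace $\{\lambda_1=\dots=\lambda_k\}$. There are thus vectors $e_0,\dots,e_k\in\R^d$ with
\[
e_j^\top v_i=\delta_{ij},\qquad e_j^\top w_i=0,\qquad e_0^\top v_i=0,\qquad e_0^\top w_i=1\qquad(1\le i,j\le k).
\]
In particular, Condition F holds. Choose $\theta_0$ at which all rates equal some $\lambda$.

\emph{Step 1: the polynomial.} Define $x_j(z)=\exp\{e_j^\top T(z)\}$ and $R(z)=-e_0^\top T(z)$. By Lemma~\ref{lem:tan}, on $D_0$,
\[
\eta_i\log x_j=\delta_{ij},\qquad\eta_iR=z_i,\qquad\eta_iz_i=z_i.
\]
The first identity shows that $x$ is a local coordinate system in which $\eta_i=x_i\partial/\partial x_i$. The other two give $\eta_i\eta_iR=\eta_iR$, that is, $\partial^2R/\partial x_i^2=0$ for every $i$. On a small box, $R$ is therefore a constant plus a multi-affine polynomial $\Phi(x)$ with $\Phi(0)=0$, and
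\begin{equation}\label{eq:zx}
z_i=x_i\,\partial_i\Phi(x).
\end{equation}
Both sides of \eqref{eq:zx} are analytic functions of $z$, so the identity holds throughout $D$. Thus $z\mapsto x(z)$ has a polynomial left inverse. It is an analytic diffeomorphism of $D$ onto a connected open set $O\subset(0,\infty)^k$.

\emph{Step 2: the density.} Let $X=x(Z)$, and let $X_{-i}$ omit the $i$th coordinate. For $j\ne i$, we have $\log X_j=e_j^\top N_i(Z)$. By Lemma~\ref{lem:ind}, $Z_i=X_i\partial_i\Phi(X)$ is independent of $X_{-i}$. Given $X_{-i}$, the law of $X_i$ is therefore $\Ga(m_i,\lambda\partial_i\Phi)$.

Extend the density $f_X$ by zero outside $O$. Since $\Phi-x_i\partial_i\Phi$ does not involve $x_i$, the function
\[
f_X(x)\,e^{\lambda\Phi(x)}\prod_jx_j^{1-m_j}
\]
agrees almost everywhere on $(0,\infty)^k$ with a function of $x_{-i}$. This holds for every $i$, so by Fubini's theorem the function is almost everywhere a constant, which must be positive. In particular, $O$ has full measure in $(0,\infty)^k$.

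\emph{Step 3: the coefficients.} By \eqref{eq:zx} and continuity, $\partial_i\Phi\ge0$ on $[0,\infty)^k$. Given a set $A$ containing $i$, put $x_j=0$ for $j\notin A$ and $x_j=t$ for $j\in A$. As $t\to\infty$, $\partial_i\Phi/t^{|A|-1}$ tends to the coefficient $c_A$, so $c_A\ge0$. Let $\cA=\{A:c_A>0\}$. The Hessian in \eqref{eq:moment} is nonsingular on $O$, so these indicator vectors span $\R^k$.

\emph{Step 4: the other members.} Let $\theta=\theta_0+u\in\Theta$, and regard $u^\top T$ as a function of $x\in O$. The identity $\eta_iT=p_i(z_i)$ becomes
\[
\partial_i(u^\top T)=\frac{u^\top v_i}{x_i}-(u^\top w_i)\,\partial_i\Phi.
\]
Equality of mixed derivatives gives $(u^\top w_i-u^\top w_j)\,\partial_i\partial_j\Phi=0$. Hence $u^\top w_i$ has a common value $\omega_B$ on each block $B$. Integrating over the connected set $O$ yields
\[
u^\top T=\sum_i(u^\top v_i)\log x_i-\sum_B\omega_B\Phi_B(x)+\text{constant}.
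\]
Multiplying the density of Step 2 by $e^{u^\top T}$ gives \eqref{eq:poly}, with $m=m(\theta)$ and $\lambda_B=\lambda+\omega_B=\lambda_i(\theta)>0$ for $i\in B$. Taking expectations under $\theta$ in \eqref{eq:moment} gives $m=\sum_A\lambda_Ac_A\E_\theta[X^A]\one_A\in K$. \qed

\subsection{Proof of Corollary~\ref{cor:order}}

The density of $Z$ is positive almost everywhere on $K$, so the closure of $K$ lies in $\{z_1\le\dots\le z_k\}$. Each $A\in\cA$ is therefore of the form $A_j=\{j,\dots,k\}$. All $k$ such sets are needed to span $\R^k$, and there is one block. Put $V_j=c_{A_j}X^{A_j}$. Then $Z_i=V_1+\dots+V_i$ and $\Phi(X)=V_1+\dots+V_k$. The map from $\log X$ to $\log V$ is affine and invertible, and $\prod_iX_i^{m_i}$ is proportional to $\prod_jV_j^{m_j-m_{j-1}}$. Hence the $V_j$ are independent $\Ga(m_j-m_{j-1},\lambda)$ variables, which gives \eqref{eq:mnk}. \qed

\section{Proofs of the sharp bounds}\label{app:bounds}

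\subsection{Proof of Theorem~\ref{thm:dim}}

If $u$ is orthogonal to all $v_i$ and $w_i$, then $u^\top J_T=0$ by Lemma~\ref{lem:tan}. Thus $u^\top T$ is constant and $u=0$. The vectors $v_i,w_i$ therefore span $\R^d$, which proves (i).

\emph{Step 1: counting the groups.} On $D_0$, we have $\eta_i\eta_jT=-a_{ij}w_j$. The commutator $[\eta_i,\eta_j]$ is a vector field, so
\[
a_{ji}w_i-a_{ij}w_j=[\eta_i,\eta_j]T\in\cL(z).
\]
Let a bar denote the class of a vector in $\R^d/\cL(z)$. Then
\begin{equation}\label{eq:sym}
a_{ji}(z)\,\bar w_i=a_{ij}(z)\,\bar w_j,
\end{equation}
and every $\bar w_i$ is nonzero by Lemma~\ref{lem:tan}. Hence $a_{ij}$ vanishes identically if and only if $a_{ji}$ does. Join $i$ and $j$ when these functions are not identically zero. The resulting graph does not depend on $\theta_0$.

By Lemma~\ref{lem:inv}, the $a_{ij}$ are analytic on the connected set $D_1$. We can thus choose $z\in D_0$ at which $a_{ij}\ne0$ for every edge. By \eqref{eq:sym}, the $\bar w_i$ within one component are parallel. They span $\R^d/\cL(z)$ as $i$ ranges over all indices, because $\bar v_i=z_i\bar w_i$. This space has dimension $d-k$, so the graph has at least $d-k$ components.

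\emph{Step 2: commuting conditional expectations.} Write $N_i$ for $N_i(Z)$, and let $\Pi_i=\E[\,\cdot\mid N_i]$ act on the square-integrable functions of $Z$. Let $B$ be a component, $i\in B$ and $l\notin B$. A fractional linear function whose derivative vanishes at a point is constant. Since $a_{li}=a_{il}=0$, Lemma~\ref{lem:mob} shows that $Z_i$ is a function of $N_l$ and $Z_l$ is a function of $N_i$.

Put $N_{il}=T(Z)-\gamma_i(Z_i)-\gamma_l(Z_l)$. Up to null sets,
\[
\sigma(N_l)=\sigma(Z_i,N_{il}),\qquad\sigma(N_i)=\sigma(Z_l,N_{il}).
\]
By Lemma~\ref{lem:ind}, the variables $Z_i$, $Z_l$ and $N_{il}$ are mutually independent. It follows that
\[
\Pi_i\Pi_l=\E[\,\cdot\mid N_{il}]=\Pi_l\Pi_i.
\]

\emph{Step 3: independence.} Let $\Pi$ be the orthogonal projection onto the functions fixed by every $\Pi_i$, $i\in B$. For $l\notin B$, the operator $\Pi_l$ preserves this subspace by Step 2. Being self-adjoint, it commutes with $\Pi$.

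Take bounded functions $\phi=\phi(Z_B)$ and $\chi=\chi(Z_{B^c})$. By Step 2, $\Pi_l\phi=\phi$ for $l\notin B$, and $\Pi\chi=\chi$. Hence $\Pi\phi$ is fixed by all of $\Pi_1,\dots,\Pi_k$. By Lemma~\ref{lem:inv} it is constant, and the constant is $\E\phi$. Therefore
\[
\E[\phi\chi]=\E[(\Pi\phi)\chi]=\E\phi\,\E\chi.
\]
Each component is independent of its complement, so the components are mutually independent. Since $\theta_0$ was arbitrary, (ii) follows. \qed

\subsection{Proof of Theorem~\ref{thm:corr}}

Let $j<l$, and take $\mu$ from Lemma~\ref{lem:mob}. Given $N_l(Z)$, the function $\mu$ is fixed and $Z_l\sim\Ga(m_l,\lambda_l)$. Conditional integration by parts gives
\[
\Cov(Z_l,Z_j)=\E\bigl[(Z_l-m_l/\lambda_l)\mu(Z_l)\bigr]=\lambda_l^{-1}\E[Z_l\mu'(Z_l)].
\]
The boundary term is proportional to $x^{m_l}e^{-\lambda_lx}\mu(x)$. It vanishes at infinity, and it vanishes at zero if $\mu$ is bounded there. Otherwise $\mu(x)$ has order $1/x$, and $\E Z_j<\infty$ forces $m_l>1$, so the term again vanishes. By \eqref{eq:elast},
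\[
|\Cov(Z_l,Z_j)|\le\lambda_l^{-1}\E Z_j=\frac{m_j}{\lambda_l\lambda_j}.
\]
Dividing by the standard deviations proves the bound.

Suppose that $\Corr(Z_j,Z_l)=\sqrt{m_j/m_l}$ for all $j<l$. Then \eqref{eq:elast} equals one at $x=Z_l$ almost surely, which forces $b_0=c_1=0$. Thus $Z_j/Z_l$ is a function of $N_l(Z)$ for every $j<l$. Put $G_j=\lambda_jZ_j$ and $R_j=G_j/G_{j+1}$. By Lemma~\ref{lem:ind},
\begin{equation}\label{eq:neutral}
(R_1,\dots,R_{l-1})\text{ is independent of }G_l\sim\Ga(m_l,1),\qquad l=1,\dots,k.
\end{equation}
Let $\phi$ be a bounded function of $(R_1,\dots,R_{j-1})$. Applying \eqref{eq:neutral} with $l=j+1$ and with $l=j$ gives, for real $t$,
\[
\E[\phi R_j^{\mathrm{i}t}]\,\E[G_{j+1}^{\mathrm{i}t}]=\E[\phi G_j^{\mathrm{i}t}]=\E\phi\ \E[G_j^{\mathrm{i}t}].
\]
The factor $\E[G_{j+1}^{\mathrm{i}t}]=\Gamma(m_{j+1}+\mathrm{i}t)/\Gamma(m_{j+1})$ never vanishes. Hence $R_1,\dots,R_{k-1},G_k$ are independent, and their laws are determined by the shapes. If $m_j=m_{j+1}$, then $R_j=1$, which is impossible because $Z$ has a density. The shapes are thus strictly increasing. Partial sums of independent gamma variables with a common rate also satisfy \eqref{eq:neutral}, so $G$ has the density \eqref{eq:mnk} with $\lambda=1$. Conversely, that density has $\Cov(G_j,G_l)=m_j$ for $j<l$. \qed

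\section{Proofs for the closed-form extension}\label{app:ext}

\subsection{Proof of Theorem~\ref{thm:ext}}

Let $(X_1,X_2)$ have density
\[
C(a,b)^{-1}x_1^{a-1}x_2^{b-1}e^{-x_1-x_2-x_1x_2/\tau}.
\]
Integrating over $x_2$ and substituting $x_1=\tau u$ gives $C(a,b)=\Gamma(a)\Gamma(b)\tau^aU(a,a-b+1,\tau)$. Put
\[
W=X_1X_2/\tau,\qquad S=X_1+W,\qquad S'=X_2+W.
\]
By Theorem~\ref{thm:poly} and its proof, the map from $(X_1,X_2)$ to $(S,S')$ is a diffeomorphism of $(0,\infty)^2$. Moreover, $S\sim\Ga(a,1)$ is independent of $X_2$, and $S'\sim\Ga(b,1)$ is independent of $X_1$.

At the image point $(s,t)$, direct substitution gives $s-t=x_1-x_2$ and $Q=\tau+x_1+x_2$. The Jacobian determinant is $Q/\tau$, and $x_1+x_2+x_1x_2/\tau=(s+t+Q-\tau)/2$. Hence $(S,S')$ has the density \eqref{eq:pair}. Equation~\eqref{eq:chain} is the density of $Y_i=\sqrt{\Omega_iS_i/m_i}$, where $(S_i)$ is the Markov chain with these consecutive pair laws. This proves (i).

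Let $V=X_2/(\tau+X_2)$. Then $W=VS$, and
\begin{equation}\label{eq:reg}
S'=X_2+VS,\qquad (X_2,V)\text{ independent of }S.
\end{equation}
Thus $\E[S'\mid S]$ is affine in $S$. By the Markov property, correlations multiply along the chain. Also,
\[
\Cov(S,S')=a\E V=\E W=\frac{C(a+1,b+1)}{\tau\,C(a,b)},
\]
which gives the formula for $\rho_i$.

To find its range, assume by symmetry that $a\le b$, and note that $\E W=b-\E X_2$. The density of $X_2$ is proportional to $x^{b-1}e^{-x}(\tau+x)^{-a}$. This family has a strictly increasing likelihood ratio in $\tau$, so $\E X_2$ is strictly increasing in $\tau$, and it is continuous. By dominated convergence, $\E X_2\to b$ as $\tau\to\infty$. By monotone convergence,
\[
\E X_2=\frac{\int_0^\infty x^be^{-x}(\tau+x)^{-a}\,dx}{\int_0^\infty x^{b-1}e^{-x}(\tau+x)^{-a}\,dx}\longrightarrow b-a\qquad(\tau\to0),
\]
where the denominator diverges if $a=b$. Hence $\E W$ decreases from $a$ to $0$, which proves (ii).

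If $a<b$ and $\tau\to0$, then $X_2$ converges in total variation to $\Ga(b-a,1)$, and $V\to1$ in probability. Applying \eqref{eq:reg} at each step of the chain, with independent innovations, shows that $(S_i)$ converges in law to the gamma partial sums. This proves (iii). \qed

\subsection{Proof of Theorem~\ref{thm:mme}}

Keep the preceding notation, and put $c=\Cov(S,S')=\E W>0$. Since $W=VS$ with $V$ independent of $S$, we have $\E[WS]=(a+1)c$. By symmetry, $\E[WS']=(b+1)c$. Taking expectations in $\tau W=(S-W)(S'-W)$ and using $\E[SS']=ab+c$ gives
\begin{equation}\label{eq:tau}
\tau c=ab-(a+b+1)c+\E W^2.
\end{equation}
Let $H=S^2-2(a+1)S+a(a+1)$. The gamma moments give $\E H=\E[SH]=0$ and $\E[S^2H]=2a(a+1)$. By \eqref{eq:reg},
\[
\E[H(S')^2]=2a(a+1)\E V^2=2\E W^2.
\]
Substitution in \eqref{eq:tau} proves the formula for $\tau_i$.

The denominators in the resulting rational expressions are nonzero at the true parameter, and $Z$ has finite moments of every order. The central limit theorem and the delta method give the remaining assertion. \qed

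\end{document}
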